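\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Optimal Lyapunov Bounds for the Residence Time of Stochastic Systems,
with Applications to Domain Recurrence and Domain Aiming Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Ding and Khoo proved that an It\^o system is recurrent relative to a bounded
domain when a Lyapunov function satisfies
$\LL V\le\nu\wedge(\nu+|V_x\sigma|^2-\mu)$ with $\nu$ integrable in time. Their
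estimate of the residence time needs the stronger inequality in which the noise
term is deleted. We find the best estimates that follow from the weaker
inequality. The rates may depend on time and on $V$; they are locally Lipschitz,
$0\le\nu<\mu$, and $\nu$ grows at most linearly in $V$. Under two concavity
conditions, the least upper bound of all possible residence times in the
stochastic order is identified as a functional of one scalar diffusion, and the
inequality forces recurrence if and only if the solutions of two scalar equations
reach zero. Under the original hypotheses, with nothing added, the optimal tail
bound is an explicit integral of order $T^{-1/2}$. For constant $\mu$, and subject
to the usual monotonicity condition, Kolmogorov's integral test replaces the
integrability of $\nu(t)$. For time-independent rates, the optimal bound on the
mean is computed without any concavity. The results are applied to domain aiming
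control.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Throughout, $B_t$ is an $m$-dimensional Brownian motion and $W_t$ a scalar one, on
a filtered probability space satisfying the usual conditions. We write $|\cdot|$
for the Euclidean norm, $\rr_+=[0,\infty)$ and $a\wedge b=\min(a,b)$. The class
$\mathcal K$ consists of the continuous, strictly increasing functions on $\rr_+$
that vanish at $0$. Functions in $\mathbf C^{1,2}$ have one continuous derivative
in time and two in the state.

We study the system
\begin{equation}\label{sys}
dX(t)=f(t,X(t))dt+\sigma(t,X(t))dB_t,\qquad X(0)=x_0\in\rr^n,
\end{equation}
which may be the closed loop of a controlled system. The coefficients are
continuous, and locally Lipschitz in $x$ uniformly on bounded time intervals. For
$V\in\mathbf C^{1,2}$ put
$\LL V=V_t+V_xf+\frac12\mathrm{tr}(\sigma^TV_{xx}\sigma)$. Let $U$ be a bounded
domain containing $0$, with closure $[U]$. For $x_0\notin[U]$, the {\sl residence
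time} $\tau_U$ is the first hitting time of $\partial U$. The system is {\sl
regular} if it does not explode. It is {\sl $U$-recurrent} if, in addition,
$\tau_U<\infty$ a.s.\ for every initial time and every initial state outside $[U]$.
The goal of {\sl domain aiming control} is to achieve
$\PP^{x_0}(\tau_U\le T)\ge p$ for given $T>0$ and $0<p<1$.

The main theorem of Yin, Ding and Khoo \cite[Theorem 3.1]{YDK} assumes a
nonnegative $V\in\mathbf C^{1,2}$ with
\begin{gather}
\inf_{t\ge0,\,|x|\ge R}V(t,x)\to\infty\quad\text{as } R\to\infty,\label{y1}\\
\LL V\le\nu_0(t)\wedge\big(\nu_0(t)+|V_x\sigma|^2-\mu_0(|x|)\big),\label{y2}
\end{gather}
where $\nu_0\ge0$ is integrable on $\rr_+$ and $\mu_0\in\mathcal K$. It concludes
that (\ref{sys}) is $U$-recurrent. If (\ref{y2}) is strengthened to
\begin{equation}\label{y3}
\LL V\le\nu_0(t)-\mu_0(|x|),
\end{equation}
it also gives $\EE^{x_0}\tau_U\le v_0/c$, where
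\begin{equation}\label{v0}
v_0=V(0,x_0)+\int_0^\infty\nu_0\,dt-\inf_{\rr_+\times\partial U}V,\qquad
c=\min_{x\in\partial U}\mu_0(|x|).
\end{equation}
Condition (\ref{y2}) lets noise take the place of dissipation, in a proportion that
may vary arbitrarily with time and state. For this condition the theorem gives no
estimate of $\tau_U$, and it leaves open how large $\nu_0$ may be.

We treat both questions for the more general inequality
\begin{equation}\label{main}
\LL V\le\nu(t,V)\wedge\big(\nu(t,V)+\kappa(V)|V_x\sigma|^2-\mu(t,V)\big)
\quad\text{on }\rr_+\times[U]^c .
\end{equation}
The rates are locally Lipschitz, $0\le\nu<\mu$, $\kappa>0$, and $\nu$ grows at most
linearly in $V$. Under two concavity conditions, Theorem \ref{T1} computes, for
every $T$, the supremum of $\PP^{x_0}(\tau_U>T)$ over all systems satisfying
(\ref{main}) with a given value of $V(0,x_0)$. The worst systems use noise alone
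until dissipation alone would be too slow to meet the deadline, and then switch the
noise off. Under the same conditions, Theorem \ref{T2} characterizes the rates that
force recurrence. In particular, $\int_0^t\nu_0$ in (\ref{y2}) may grow like
$\sqrt{2ct\log\log t}$. Under (\ref{y1}) and (\ref{y2}) alone, Theorem \ref{T3}
gives the best possible bound
\begin{equation}\label{intro}
\PP^{x_0}(\tau_U>T)\le\int_0^\infty e^{-cTr^2/2}\sin(v_0r)\coth\frac{\pi r}2\,dr,
\qquad cT>v_0 .
\end{equation}
For time-independent rates, Theorem \ref{T4} computes the supremum of the mean
residence time, with no concavity assumption.

Kordabad, Majumdar and Soudjani \cite{KMS} have characterized almost sure
reachability for time-homogeneous weak Feller systems by the existence of a pair of
certificates, and Xue \cite{Xue} has given necessary and sufficient barrier
conditions for finite-horizon safety under ellipticity. Those results show that
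some certificate exists for a given system. Our question is what a given
certificate implies. The standard answers are the moment bounds of Menshikov and
Williams \cite{MW} and of Douc, Fort and Guillin \cite{DFG}; see \cite{BM} for lower
bounds. Moment bounds cannot yield even the order of (\ref{intro}), as explained in
Remark \ref{Rmom}. The order $T^{-1/2}$, with a non-optimal constant, is known for
discrete-time supermartingales with bounded increments and variance bounded below
\cite[Chapter 17]{LP}. Closest in spirit are Hajek's comparison theorem
\cite{Haj85}, which concerns convex functionals under separate bounds on drift and
diffusion, his sharp maximal inequality \cite{Haj09}, and the extremal mean passage
times of \cite{HOPS}, where the constraint does not depend on the state. To our
knowledge, the optimal bounds under (\ref{y2}) or (\ref{main}) are new. Our main
tool adapts Hobson's three-particle proof of convexity \cite{Hob}, which is related
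to the determinants of Karlin and McGregor \cite{KM}. We use it in two scales, with
drift and a moving boundary.

Section 2 establishes regularity and studies the scalar comparison equations.
Section 3 contains the results on recurrence and residence time. Section 4 applies
them to domain aiming control, and Section 5 concludes.

\section{Regularity and the comparison equations}

The rates $\nu(t,y)$, $\mu(t,y)$ and $\kappa(y)$ are defined for $t,y\ge0$. Put
\[
h=\mu-\nu,\qquad \psi(y)=\int_0^y\exp\Big(-2\int_0^z\kappa(r)dr\Big)dz,
\]
so that $\psi''=-2\kappa\psi'$. We use two assumptions.

\medskip
(A$_1$) The rates are locally Lipschitz, $0\le\nu<\mu$, $\kappa>0$, and
$\nu(t,y)/(1+y)$ is bounded on $[0,T]\times\rr_+$ for each $T$.

(A$_2$) For each $t$, $\nu(t,y)$ is a concave function of $y$, and
$\psi'(y)h(t,y)$ is a concave function of $\psi(y)$.
\medskip

The second part of (A$_2$) says that $h_y-2\kappa h$ is nonincreasing in $y$. For
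constant $\kappa$ and smooth $h$ it reads $h_{yy}\le2\kappa h_y$. Thus, for constant
$\kappa$, (A$_2$) holds whenever $\nu$ and $h$ are concave in $y$ (a positive
concave function on $\rr_+$ is nondecreasing). In particular it holds when the rates
do not depend on $y$.

\begin{definition}
A system {\rm(\ref{sys})}, together with $U$ and $V\in\mathbf C^{1,2}$, belongs to
the class $\cS=\cS(\nu,\mu,\kappa)$ if $V>0$ on $\rr_+\times[U]^c$, if
$\inf_{t\le T}V(t,x)\to\infty$ as $|x|\to\infty$ for each $T$, and if
{\rm(\ref{main})} holds. For $v>0$, $\cS_v$ consists of the members of $\cS$ with an
initial value $x_0\notin[U]$ such that $V(0,x_0)=v$.
\end{definition}

We also allow $V$ to contain a summand that is a locally absolutely continuous
function of $t$ alone. Then (\ref{main}) is required for almost every $t$, and
It\^o's formula is unaffected.

For a locally Lipschitz $\chi:\rr_+^2\to[0,1]$ consider the scalar equation
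\begin{equation}\label{chi}
dY=\big[\chi^2\mu-h\big](t,Y)\,dt+\big[\chi\sqrt{\mu/\kappa}\big](t,Y)\,dW_t,
\end{equation}
stopped at the first zero of $Y$.

\begin{lemma}\label{L1}
Under {\rm(A$_1$)}, every member of $\cS$ is regular. For every $\chi$ and every
dimension $n$, there is a member of $\cS$ for which $V(t,X(t))$ solves
{\rm(\ref{chi})} up to $\tau_U$, and $\tau_U$ is its first zero.
\end{lemma}

{\bf Proof.} Fix $T$. By (\ref{main}), (A$_1$) and the compactness of $[U]$, there
are a constant $K$ and an integrable $\gamma$ such that $V+K\ge0$ and
$\LL V\le\gamma(t)+K(V+K)$ on $[0,T]\times\rr^n$. As in \cite[Theorem 2.1]{YDK},
It\^o's formula and Gronwall's inequality bound the expectation of $V+K$, stopped on
leaving a ball, independently of the radius. Since $V\to\infty$, there is no
explosion before $T$.

Let $\bar f,\bar\sigma$ be the coefficients of (\ref{chi}). Take $m=1$, let $U$ be
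the unit ball, and let $V$ be smooth with $V=|x|-1$ outside $U$. Put
$f=\bar f(t,|x|-1)x/|x|$ for $|x|\ge1$ and $f=\bar f(t,0)x$ for $|x|\le1$, and define
$\sigma$ from $\bar\sigma$ in the same way. The Hessian of $|x|$ vanishes in the
radial direction, so outside $U$ we have $\LL V=\bar f$ and $V_x\sigma=\bar\sigma$.
Finally, $\bar f=\nu+\kappa\bar\sigma^2-\mu\le\nu$. \hfill$\Box$

\medskip
We call these members of $\cS$ {\sl radial systems}. The choices $\chi\equiv1$ and
$\chi\equiv0$ give the two comparison equations
\begin{align}
d\xi_t&=\nu(t,\xi_t)dt+\sqrt{\mu(t,\xi_t)/\kappa(\xi_t)}\,dW_t,\label{sde}\\
\dot y&=-h(t,y).\label{ode}
\end{align}
Let $\theta$ be the first zero of $\xi$. By Lemma \ref{L1}, $\xi$ does not explode.
Let $\rho(t,y)\in[t,\infty]$ be the time at which the solution of (\ref{ode}) through
$(t,y)$ reaches zero. Solutions of (\ref{ode}) decrease and do not cross, so $\rho$
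is nondecreasing in both variables. For $\xi_0=v>0$ define
\begin{equation}\label{Z}
Z_v=\sup_{0\le t<\theta}\rho(t,\xi_t).
\end{equation}

For $T>0$ let $b_T$ solve (\ref{ode}) backward in time from $b_T(T)=0$. If it blows
up at a time $t_0\ge0$, put $b_T=\infty$ on $[0,t_0]$. Put $b_T=0$ after $T$. Then
$b_T:\rr_+\to[0,\infty]$ is continuous and nonincreasing, and for $y>0$ we have
$\rho(t,y)>T$ exactly when $y>b_T(t)$. Let $\eta_T=\inf\{t:\xi_t\ge b_T(t)\}$. On
$\{\eta_T<\theta\}$ the process $\xi-b_T$ has locally bounded drift and
nondegenerate noise, so it takes positive values immediately after $\eta_T$. Hence
\begin{equation}\label{cross}
\{Z_v>T\}=\{\eta_T<\theta\}\quad\text{a.s.}
\end{equation}

Now fix $T,R>0$ and put $\beta=b_T\wedge R$. This curve is Lipschitz on $[0,T]$, and
\begin{equation}\label{slope}
-h(t,\beta)\le\dot\beta\le0\quad\text{a.e.},\qquad \beta(T)=0 .
\end{equation}
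For $t<T$ and $0\le y\le\beta(t)$, let $w(t,y)$ be the probability that the solution
of (\ref{sde}) through $(t,y)$ reaches the curve $\beta$ strictly before it reaches
zero. Thus $w(t,0)=0$ and $w(t,\beta(t))=1$. Let
$D=\{(t,y):0\le t<T,\ 0<y<\beta(t)\}$.

\begin{lemma}\label{L2}
Assume {\rm(A$_1$)} and {\rm(A$_2$)}. On $[0,\beta(t)]$ the function $w(t,\cdot)$ is
nondecreasing, concave in $y$, and convex in $\psi(y)$. Moreover
$w\in\mathbf C^{1,2}(D)$, and in $D$
\begin{gather}
w_t+\nu w_y+\frac{\mu}{2\kappa}w_{yy}=0,\qquad -2\kappa w_y\le w_{yy}\le0,
\label{pde}\\
\frac{y}{\beta(t)}\le w(t,y)\le\frac{\psi(y)}{\psi(\beta(t))}.\label{chord}
\end{gather}
\end{lemma}

{\bf Proof.} Extend the rates and $\beta$ to $t<0$ by their values at $t=0$, and take
a closed rectangle inside the extended region. There the operator in (\ref{pde}) is
uniformly parabolic with Lipschitz coefficients. So continuous boundary data give a
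classical solution, and by the interior Schauder estimates bounded pointwise limits
of classical solutions are classical solutions \cite[Chapter 3]{Fri}. By It\^o's
formula and the monotone class theorem, the expectation of any bounded Borel function
of the exit point of $(s,\xi_s)$ is therefore a classical solution. By the strong
Markov property, $w$ is such an expectation. This proves smoothness and the
equation. Solutions of (\ref{sde}) driven by the same Brownian motion do not cross,
so $w(t,\cdot)$ is nondecreasing.

Fix $t<T$ and $0\le y_1<y_2<y_3\le\beta(t)$. Start solutions $\xi^1,\xi^2,\xi^3$ of
(\ref{sde}) from $(t,y_i)$, driven by independent Brownian motions $W^i$. A particle
that reaches $0$ stays there, and one that reaches $\beta$ then moves along $\beta$.
Let $w_i(s)$ be the conditional probability, given the past at time $s$, that
$\xi^i$ reaches $\beta$ strictly before $0$. It is a bounded martingale of the
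filtration of $W^i$, hence a stochastic integral with respect to $W^i$. For $s<T$ it
equals $w(s,\xi^i_s)$.

Let $\zeta$ be the first time at which two particles meet. All three are at $0$ at
time $T$, so $\zeta\le T$. Before $\zeta$, the middle particle is in $D$ and
$w_1\le w_2\le w_3$. Let $g$ be either the identity or $\psi$, put $z_i=g(\xi^i)$,
and set
\[
\Delta=(z_3-z_2)w_1-(z_3-z_1)w_2+(z_2-z_1)w_3 .
\]
Then $\Delta$ is bounded and $\Delta(\zeta)=0$. Indeed, if $\zeta<T$ then two of the
pairs $(z_i,w_i)$ coincide, and if $\zeta=T$ then all the $z_i$ coincide.

Inside $D$ the drift of $z_i$ is $F(s,z_i)$. Here $F=\nu$ if $g$ is the identity, and
$F(s,\psi(y))=-\psi'(y)h(s,y)$ if $g=\psi$. In both cases $F$ is Lipschitz in $z$ on
$[0,T]\times[0,g(R)]$. Let $\alpha+\lambda z$ be the affine function that agrees with
$F(s,\cdot)$ at $z_1$ and $z_3$. Its slope $\lambda=\lambda(s)$ is bounded. Write the
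actual drift of $z_i$ as $\alpha+\lambda z_i+e_i$. Each product in $\Delta$ involves
two different particles, so there are no covariation terms, and the drift of
$\Delta$ before $\zeta$ is
\begin{equation}\label{drift}
\lambda\Delta-e_1(w_3-w_2)+e_2(w_3-w_1)-e_3(w_2-w_1).
\end{equation}
The terms $e_1$ and $e_3$ vanish while the corresponding particles are in $D$.

Let $g$ be the identity. Concavity of $\nu$ gives $e_2\ge0$. A particle on the
boundary has drift $0$ or $\dot\beta$, which is at most $\nu$, so $e_1,e_3\le0$. By
(\ref{drift}), $\exp(-\int_t^s\lambda)\Delta(s)$, stopped at $\zeta$, is a bounded
submartingale with terminal value $0$. Hence $\Delta(t)\le0$, which is concavity in
$y$.

Let $g=\psi$. Now $F$ is convex by (A$_2$), so $e_2\le0$. On the boundary the drift of
$z_i$ is $0$ or $\psi'(\beta)\dot\beta$, which by (\ref{slope}) is at least
$-\psi'h$. So $e_1,e_3\ge0$, and the same process is a supermartingale. Hence
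$\Delta(t)\ge0$, which is convexity in $\psi(y)$.

Convexity in $\psi(y)$ means that $w_y/\psi'$ is nondecreasing, that is,
$w_{yy}+2\kappa w_y\ge0$. Comparison with the chords in the two scales gives
(\ref{chord}). \hfill$\Box$

\section{Domain recurrence and optimal bounds for the residence time}

Our main result says that $Z_v$ is the least upper bound, in the stochastic order, of
all residence times compatible with (\ref{main}).

\begin{theorem}\label{T1}
Assume {\rm(A$_1$)} and {\rm(A$_2$)}. For all $v>0$ and $T>0$,
\begin{equation}\label{opt}
\sup_{\cS_v}\ \PP^{x_0}(\tau_U>T)=\PP(Z_v>T).
\end{equation}
The supremum is unchanged if it is restricted to the radial systems of any fixed
dimension.
\end{theorem}

{\bf Proof.} {\sl Upper bound.} If $v\ge b_T(0)$, the right side is $1$ by
(\ref{cross}). Otherwise take $R>v$, so that $(0,v)\in D$. For a member of $\cS_v$ put
$Y_t=V(t,X(t))$, and write $a=\LL V$ and $q=|V_x\sigma|^2$ along the trajectory. By
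Lemma \ref{L2}, at each point of $D$ we have $w_y\ge0$ and
$w_{yy}=-2\omega\kappa w_y$ for some $\omega\in[0,1]$. Hence
$w_t=-(\nu-\omega\mu)w_y$. While $t<\tau_U$ and $(t,Y_t)\in D$, the drift of
$w(t,Y_t)$ is therefore
\[
w_t+aw_y+\tfrac12qw_{yy}
=w_y\big[(1-\omega)(a-\nu)+\omega(a-\nu-\kappa q+\mu)\big],
\]
which is nonpositive by (\ref{main}).

For large $k$, let $s_k<T$ be the first time at which $Y_t$ leaves the interval
$(1/k,\beta(t)-1/k)$. Optional stopping at $s_k\wedge\tau_U$ and (\ref{chord}) give
\[
w(0,v)\ge\EE^{x_0}\big[Y_{s_k}/\beta(s_k);\ \tau_U>T\big].
\]
On $\{\tau_U>T\}$ the minimum of $Y$ over $[0,T]$ is positive. So for large $k$ the
exit is through the upper end, and $Y_{s_k}/\beta(s_k)=Y_{s_k}/(Y_{s_k}+1/k)\to1$.
Thus
\[
\PP^{x_0}(\tau_U>T)\le w(0,v)
\le\PP(\eta_T<\theta)+\PP\Big(\sup_{t\le T}\xi_t\ge R\Big).
\]
Let $R\to\infty$ and use (\ref{cross}).

{\sl Lower bound.} If $\rho(0,v)>T$, the radial system with $\chi\equiv0$ has
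$\tau_U>T$ surely. Suppose that $\rho(0,v)\le T$. Fix $T'>T$, and put $b=b_{T'}$ and
$\Gamma=\{(t,y):y\ge b(t)\}$. This set is closed and does not contain $(0,v)$. In
(\ref{chi}) take
\[
\chi=1\wedge\big(\varepsilon^{-1}\mathrm{dist}(\cdot,\Gamma)\big).
\]

First let $Y$ start from $(s,y)$, where $s\le T$ and $0<y\le b(s)<\infty$. Let $K_s$
be the Lipschitz constant of $h$ on $[0,T]\times[0,b(s)]$. The curve $b$ itself solves
(\ref{chi}), because $\chi=0$ on it. By pathwise uniqueness, $Y\le b$. The drift of
$b-Y$ is $h(t,Y)-h(t,b)-\chi^2\mu\le K_s(b-Y)$, so $e^{-K_st}(b-Y)$ is a nonnegative
supermartingale up to $T$ or the first zero of $Y$. At a zero that occurs by time $T$
we have $b-Y\ge b(T)>0$. Therefore, for every $\varepsilon$,
\begin{equation}\label{stick}
\PP(Y\text{ reaches $0$ by time }T)\le e^{K_sT}\,\frac{b(s)-y}{b(T)} .
\end{equation}

Now let $Y$ start from $(0,v)$ and be driven by the same Brownian motion as $\xi$. The
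two agree up to the first time $\eta^\varepsilon$ at which $(t,\xi_t)$ is within
distance $\varepsilon$ of $\Gamma$. On $\{\eta_{T'}<\theta\}$ we have
$\eta^\varepsilon\uparrow\eta_{T'}$ as $\varepsilon\downarrow0$, and both
$b(\eta^\varepsilon)$ and $\xi_{\eta^\varepsilon}$ tend to the finite value
$b(\eta_{T'})$. On this event, consider the conditional probability of
$\{\tau_U>T\}$ given the past at time $\eta^\varepsilon$. It equals $1$ when
$\eta^\varepsilon\ge T$, and otherwise (\ref{stick}) applies by the strong Markov
property. So it tends to $1$. By Fatou's lemma and (\ref{cross}), the corresponding
radial systems satisfy
\[
\liminf_{\varepsilon\downarrow0}\PP^{x_0}(\tau_U>T)\ge\PP(Z_v>T').
\]
Let $T'\downarrow T$. \hfill$\Box$

\medskip
Members of $\cS$ may alternate between noise and dissipation in any manner.
Nevertheless, recurrence of the whole class is decided by the two equations that
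never alternate.

\begin{theorem}\label{T2}
Assume {\rm(A$_1$)} and {\rm(A$_2$)}. Every member of $\cS$ is $U$-recurrent if and
only if, from every initial point $(t,y)$, the solution of {\rm(\ref{ode})} reaches
zero and the solution of {\rm(\ref{sde})} reaches zero almost surely.
\end{theorem}

{\bf Proof.} Necessity follows from Lemma \ref{L1} with $\chi\equiv0$ and
$\chi\equiv1$. Conversely, the two conditions give
$Z_v\le\rho(\theta,\max_{t\le\theta}\xi_t)<\infty$ a.s., so $\tau_U<\infty$ a.s.\ by
Theorem \ref{T1}. The assumptions are preserved by a time shift, which covers other
initial times. Regularity is in Lemma \ref{L1}. \hfill$\Box$

\begin{corollary}\label{C1}
Let $\nu=\nu(t)$ be locally Lipschitz with $0\le\nu<c$, where $c$ is a constant.
Write $\int_0^t\nu\,ds=\sqrt{ct}\,\varphi(t)$, and suppose that $\varphi$ is positive
and nondecreasing for large $t$. Then every member of $\cS(\nu,c,1)$ is
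$U$-recurrent if and only if
\begin{equation}\label{kol}
\int^\infty\frac{\varphi(t)}t\,e^{-\varphi(t)^2/2}\,dt=\infty .
\end{equation}
\end{corollary}

{\bf Proof.} The solutions of (\ref{sde}) have the same increments as
$H_t=\sqrt c\,(\sqrt t\,\varphi(t)+W_t)$. Kolmogorov's test
\cite[Sections 1.8 and 4.12]{IM} states that the probability of $H_t<0$ for
arbitrarily large $t$ is $1$ if (\ref{kol}) holds and $0$ otherwise. If (\ref{kol})
fails, $H$ is a.s.\ bounded below, so $\PP(\theta=\infty)>0$ for large $v$.

Suppose that (\ref{kol}) holds. For each $K$, the law of $W_t+K(t\wedge1)$ is
equivalent to Wiener measure by the Cameron--Martin theorem. Hence
$\liminf_{t\to\infty}H_t=-\infty$ a.s., and all solutions of (\ref{sde}) reach zero.
The increasing function $\int_0^t(c-\nu)ds$ is unbounded, since otherwise
$\varphi(t)\sim\sqrt{ct}$, contrary to (\ref{kol}). So all solutions of (\ref{ode})
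reach zero. Apply Theorem \ref{T2}. \hfill$\Box$

\begin{remark}\rm
In the recurrence criterion (\ref{y1}), (\ref{y2}), it is therefore enough that
$\int_0^t\nu_0\,ds\le\sqrt{2ct\log\log t}$ for large $t$. To see this, choose a smooth
$\nu$ with $0\le\nu<c$ whose integral equals this bound for large $t$. Since
$\mu_0(|x|)\ge c$ outside $U$, the function $V+K+\int_0^t(\nu-\nu_0)ds$ places the
system in $\cS(\nu,c,1)$ when $K$ is large. Condition (\ref{kol}) holds for this $\nu$,
and it fails if the constant $2$ is increased.
\end{remark}

We now evaluate (\ref{opt}) under the hypotheses of \cite{YDK}. For $L>0$ and
$0\le y\le L$ put
\[
\Pi(y,L)=\int_0^\infty e^{-Lr^2/2}\sin(yr)\coth\frac{\pi r}2\,dr .
\]
This is an integral of Mordell's type \cite{Mor}. It will appear as an exit
probability of Brownian motion between two straight lines. Series for such
probabilities go back to Anderson \cite{And}.

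\begin{theorem}\label{T3}
Let $V\ge0$ satisfy {\rm(\ref{y1})} and {\rm(\ref{y2})}, with $\nu_0\ge0$ integrable
and $\mu_0\in\mathcal K$, and let $v_0,c$ be given by {\rm(\ref{v0})}. For
$x_0\notin[U]$ and $cT>v_0$,
\begin{equation}\label{closed}
\PP^{x_0}(\tau_U>T)\le\Pi(v_0,cT)\le\frac{v_0}{cT}+v_0\sqrt{\frac2{\pi cT}} .
\end{equation}
For all positive $v_0,c,T$ with $cT>v_0$, the number $\Pi(v_0,cT)$ is the smallest
bound valid under these hypotheses.
\end{theorem}

{\bf Proof.} The inequalities $|\sin z|\le z$ and $\coth z\le1+1/z$ give
$|\Pi(y,L)|\le y/L+y\sqrt{2/(\pi L)}$. This is the second inequality in
(\ref{closed}), and it shows that $\Pi$ is bounded on $\{0\le y\le L\le cT\}$. Clearly
$\Pi_L=\frac12\Pi_{yy}$ and $\Pi(0,L)=0$.

To compute $\Pi(L,L)$, let $F(z)=e^{-Lz^2/2+iLz}\coth(\pi z/2)$. The principal value
of $\int_\rr F$ is $2i\,\Pi(L,L)$. The only pole in the strip
$0\le\mathrm{Im}\,z\le1$ is at $0$, with residue $2/\pi$. On the upper edge,
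$F(r+i)=e^{-L(r^2+1)/2}\tanh(\pi r/2)$ is odd and integrates to zero. So the principal
value is $\pi i\cdot2/\pi$, and $\Pi(L,L)=1$.

For the rates $(0,c,1)$ we have $\xi_t=v+\sqrt c\,W_t$ and $b_T(t)=c(T-t)$. If $v<cT$,
then $\eta_T\wedge\theta<T$ a.s., because $v+\sqrt c\,W_T\ne0$ a.s. Up to that time
$\Pi(\xi_t,c(T-t))$ is a bounded martingale. By (\ref{cross}),
\begin{equation}\label{ZPi}
\PP(Z_v>T)=\Pi(v,cT).
\end{equation}

Put $V_1=V+\int_t^\infty\nu_0\,ds$ and $v_*=\inf_{\rr_+\times\partial U}V$. With the
function $V_1+1$ the system belongs to $\cS(0,c,1)$, so it is $U$-recurrent by Theorem
\ref{T2}. Since $V_1(t,X(t))$ is a nonnegative supermartingale, optional stopping at
$\tau_U$ shows that $V_1\ge v_*$ on $\rr_+\times U^c$. Hence, with the function
$V_1-v_*+\varepsilon$, the system belongs to $\cS_{v_0+\varepsilon}$ for the same
rates. Theorem \ref{T1} and (\ref{ZPi}) give (\ref{closed}) as
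$\varepsilon\downarrow0$.

For optimality, take $c'>c$ and any radial system in $\cS(0,c',1)$ with $n=1$ and
$x_0=1+v_0$. For $x\ge1$ it has $f=\sigma^2-c'\le0$. We change it inside $U=(-1,1)$,
which does not affect $\tau_U$. On $[\frac12,1]$ put $\sigma(t,x)=(2x-1)\sigma(t,1)$
and $f=\sigma^2-c'$. On $[0,\frac12]$ put $\sigma=0$ and $f=-2c'x$. Extend both as odd
functions. Let $V\ge0$ be even and smooth, with $V=|x|$ for $|x|\ge\frac12$ and $V'>0$
on $(0,\frac12)$. Then $\LL V\le0$. The function $|V_x\sigma|^2-\LL V$ equals $c'$ for
$|x|\ge\frac12$ and $2c'xV'(x)$ otherwise, so it dominates $\mu_0(|x|)$ for some
$\mu_0\in\mathcal K$ with $\mu_0(1)=c$. Thus (\ref{y1}) and (\ref{y2}) hold with
$\nu_0=0$ and the prescribed $v_0,c$. By Theorem \ref{T1}, any valid bound is at least
$\Pi(v_0,c'T)$. Let $c'\downarrow c$. \hfill$\Box$

\begin{remark}\label{Rmom}\rm
By (\ref{closed}), $\EE^{x_0}\tau_U^\alpha<\infty$ for $0<\alpha<\frac12$. With
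$\chi\equiv1$ in the last construction, $\tau_U$ is a Brownian passage time, so the
moment of order $\frac12$ can be infinite. For that system, a nondecreasing $\Phi\ge0$
with $\EE^{x_0}\Phi(\tau_U)<\infty$ must satisfy $\Phi(T)=o(\sqrt T)$. Hence no single
moment bound, followed by Chebyshev's inequality, gives the order in (\ref{closed}).
\end{remark}

\begin{example}\rm
Growth of the rate changes the order of the tail. Let $\nu=0$, $\kappa=1$ and
$\mu=(1+y)^\gamma$ with $0\le\gamma<2$. Then $\mu''\le2\mu'$, so (A$_2$) holds. Put
$\alpha=1/(2-\gamma)$. Up to $\theta$, the process $2\alpha(1+\xi)^{1/(2\alpha)}$ is a
Bessel process of index $-\alpha$. By \cite{HM}, the passage time of such a process
from $r_1$ down to $r_0>0$ exceeds $T$ with probability asymptotic to
$(r_1^{2\alpha}-r_0^{2\alpha})(2T)^{-\alpha}/\Gamma(1+\alpha)$, where $\Gamma$ now
denotes the gamma function. Also
\[
\theta\le Z_v\le\theta+\int_0^{\max\xi}(1+y)^{-\gamma}dy,\qquad
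\PP(\max\xi\ge y)\le v/y .
\]
So for each $\varepsilon>0$ the integral exceeds $\varepsilon T$ with probability
$o(T^{-\alpha})$. Theorem \ref{T1} yields
\[
\sup_{\cS_v}\PP^{x_0}(\tau_U>T)\sim
\frac{v}{\Gamma(1+\alpha)}\Big(\frac{2\alpha^2}T\Big)^\alpha,\qquad T\to\infty .
\]
\end{example}

The nearly extremal systems in Theorem \ref{T1} depend on $T$, so the optimal bound
on the mean is a separate problem. For rates that do not depend on $t$, define
\begin{gather*}
\Lambda(y)=\int_0^y\frac{2\kappa\nu}\mu\,dz,\qquad
I(y)=\int_0^y\frac{2\kappa}\mu e^{\Lambda}dz,\qquad Q=I+\frac{e^\Lambda}h,\\
M(y)=\sup_{z\ge y}Q(z),\qquad G(v)=\int_0^ve^{-\Lambda}(M-I)\,dy .
\end{gather*}

\begin{theorem}\label{T4}
Assume {\rm(A$_1$)}, and suppose that the rates do not depend on $t$. For every $v>0$,
\[
\sup_{\cS_v}\ \EE^{x_0}\tau_U=G(v).
\]
This value is finite if and only if $Q$ is bounded.
\end{theorem}

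{\bf Proof.} The last assertion is immediate. Suppose first that $Q$ is bounded. Then
$M$ is nonincreasing and locally Lipschitz, so $G'$ is locally Lipschitz. By the
It\^o--Tanaka and occupation time formulas \cite[Chapter VI]{RY}, It\^o's formula holds
for $G$ with any Borel version of $G''$. We take $M'=0$ where the derivative does not
exist, and use
\[
G''=-\frac{2\kappa}\mu(1+\nu G')+e^{-\Lambda}M',\qquad
hG'-1=he^{-\Lambda}(M-Q)\ge0 .
\]
Let $Y,a,q$ be as in the proof of Theorem \ref{T1}, and now put
$\omega=\kappa q/\mu$. Then $\nu+\kappa q-\mu=\omega\nu-(1-\omega)h$, and therefore
\begin{equation}\label{id}
(\nu+\kappa q-\mu)G'+\tfrac12qG''+1
=e^{-\Lambda}\big[\tfrac12qM'-(1-\omega)h(M-Q)\big].
\end{equation}
If $\omega\le1$, then (\ref{main}), (\ref{id}) and $G'>0$ give
$aG'+\frac12qG''\le-1$. If $\omega\ge1$, then
$aG'+\frac12qG''\le\nu G'-\omega(1+\nu G')\le-1$. Thus $G(Y_t)+t$, stopped at
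$\tau_U$, is a nonnegative local supermartingale, and $\EE^{x_0}\tau_U\le G(v)$.

For the lower bound, let $Q$ be bounded or not, and fix $R>v$. On $[0,R]$ put
$M_R(y)=\max_{y\le z\le R}Q(z)$, and define $G_R$ with $M_R$ in place of $M$. Take
\[
\chi=1\wedge\big(\varepsilon^{-1}(M_R-Q)\big)\ \text{ on }[0,R],\qquad
\chi=0\ \text{ on }[R,\infty).
\]
This function is Lipschitz, since $M_R(R)=Q(R)$. The solution $Y$ of (\ref{chi}) from
$v$ stays in $[0,R]$, because above $R$ it would be decreasing. It has
$a=\nu+\kappa q-\mu$ and $\omega=\chi^2$.

Apply (\ref{id}) to $G_R$. On the open set $\{M_R>Q\}$ the function $M_R$ is locally
constant, and off that set $q=0$. So $qM_R'=0$. Also
$(1-\chi^2)(M_R-Q)\le\varepsilon$. Hence the drift of $G_R(Y)$ is at least
$-1-K\varepsilon$, where $K=\max_{[0,R]}h$, and
\[
G_R(v)\le\EE^{x_0}G_R(Y_{t\wedge\tau_U})+(1+K\varepsilon)\EE^{x_0}\tau_U .
\]
If $\EE^{x_0}\tau_U=\infty$ there is nothing to prove. Otherwise the first term tends
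to $0$ as $t\to\infty$, by bounded convergence. Let $\varepsilon\downarrow0$ and then
$R\to\infty$, and note that $G_R(v)\uparrow G(v)$. \hfill$\Box$

\begin{remark}\rm
For $\nu=0$ the bound reads
\begin{equation}\label{G0}
G(v)=\int_0^v\sup_{z\ge y}\Big\{\frac1{\mu(z)}
+2\int_y^z\frac{\kappa(r)}{\mu(r)}dr\Big\}dy .
\end{equation}
If $\kappa=1$ and $\mu$ is nondecreasing, it is finite exactly when
$\int^\infty dy/\mu(y)<\infty$. So a finite mean does not require the noise term to be
deleted. The proof of the upper bound remains valid for $\kappa\equiv0$. With
$\mu\equiv c$, and applied to the function $V_1-v_*+\varepsilon$ from the proof of
Theorem \ref{T3}, it returns the estimate $\EE^{x_0}\tau_U\le v_0/c$ that \cite{YDK}
derives from (\ref{y3}).
\end{remark}

\begin{example}\label{Efail}\rm
Assumption (A$_2$) cannot be omitted from Theorem \ref{T1}, even for nondecreasing
$\mu$. Take $\nu=0$, $\kappa=1$, $v=1$, and let $\mu=1$ on $[0,1]$ and
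$\mu=e^{k(y-1)}$ for $y\ge1$. The choice $z=1$ in (\ref{G0}) gives $G(1)\ge2$. On the
other hand, $\EE\theta=2\int_0^\infty(1\wedge y)\mu(y)^{-1}dy=1+2/k$. We have
$\rho(t,y)\le t+1+1/k$, and $\rho(t,y)=t+y$ for $y\le1$. So, if $\ell$ is the last
visit of $\xi$ to $\frac12$,
\[
Z_1\le\theta+1+1/k-\big(\tfrac12\wedge(\theta-\ell)\big).
\]
The law of $\theta-\ell>0$ does not depend on $k$, since $\xi$ is a Brownian motion
while in $[0,1]$. Hence $\EE Z_1<2$ for large $k$. By Theorem \ref{T4}, some member of
$\cS_1$ has $\EE^{x_0}\tau_U>\EE Z_1$, so (\ref{opt}) fails for some $T$.
\end{example}

\section{Domain aiming control}

Consider a controlled system together with a feedback $u=u(t,x)$ whose closed loop is
(\ref{sys}). Following \cite{YDK}, we call $u$ a {\sl domain aiming controller} for
$(T,p,U)$ and $x_0$ if $\PP^{x_0}(\tau_U\le T)\ge p$.

\begin{theorem}\label{T5}
Assume {\rm(A$_1$)} and {\rm(A$_2$)}. The specification
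$\PP^{x_0}(\tau_U\le T)\ge p$ holds for every closed loop in $\cS_v$ if and only if
$\PP(Z_v>T)\le1-p$. A sufficient condition is $\psi(v)\le(1-p)\psi(b_T(0))$, where
$\psi(\infty)=\lim_{y\to\infty}\psi(y)$.
\end{theorem}

{\bf Proof.} The equivalence follows from Theorem \ref{T1}. For $v<b_T(0)\wedge R$,
(\ref{cross}) and (\ref{chord}) give
\begin{equation}\label{psib}
\PP(Z_v>T)\le w(0,v)\le\psi(v)/\psi(b_T(0)\wedge R).
\end{equation}
Let $R\to\infty$. \hfill$\Box$

\begin{remark}\rm
Both criteria of \cite[Theorem 4.1]{YDK} are extended. First, suppose that the closed
loop satisfies (\ref{y1}) and (\ref{y2}), with a constant factor $\kappa>0$ in front of
$|V_x\sigma|^2$. Theorem \ref{T3}, applied to $\kappa V$, shows that $u$ is a domain
aiming controller if
\[
v_0\le\frac{(1-p)cT}{1+\sqrt{2\kappa cT/\pi}} .
\]
Under (\ref{y3}) we may let $\kappa\downarrow0$ in the tail bound. This gives the
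condition $v_0\le(1-p)cT$ derived in \cite{YDK}.

Second, let $U$ be the ball of radius $\delta$, and suppose that $\LL V\le-\lambda V$
and $V\ge\mu_1(|x|)$, with $\lambda>0$ and an unbounded $\mu_1\in\mathcal K$. The
function $V-\mu_1(\delta)$ satisfies (\ref{main}) with $\nu=0$,
$\mu=\lambda(y+\mu_1(\delta))$ and any constant $\kappa>0$. Here
$b_T(0)=\mu_1(\delta)(e^{\lambda T}-1)$. Letting $\kappa\downarrow0$ in (\ref{psib})
gives the sufficient condition
\[
V(0,x_0)\le\big(p+(1-p)e^{\lambda T}\big)\mu_1(\delta).
\]
The corresponding condition in \cite{YDK} lacks the term $p$, and no initial value
outside $[U]$ satisfies it when $(1-p)e^{\lambda T}\le1$.
\end{remark}

\begin{example}\rm
Let $U$ be the unit ball, let $m=1$, and consider
\[
dX=\big(J(t,X)X-u^2a(t,X)X\big)dt+u\,g(t,X)X\,dB_t
\]
with a constant gain $u>0$. The locally Lipschitz functions $J,a,g$ are unknown. We
know only that $J$ is a skew-symmetric matrix and that the scalars $a,g$ satisfy
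$a\ge0$ and $a+g^2\ge1$. The input may thus act through damping, through noise, or
through both.

For $V=|x|-1$ we have $\LL V=-u^2a|x|$ and $|V_x\sigma|^2=u^2g^2|x|^2$. So (\ref{main})
holds with $\nu=0$, $\mu=u^2(1+y)$ and $\kappa=1/(1+y)$. Assumption (A$_2$) holds
because $h_y-2\kappa h=-u^2$. On the time scale $u^2t$, the process $\log(1+\xi)$ is a
Brownian motion with drift $-\frac12$, and $\log(1+b_T(t))=u^2(T-t)$. Put
\[
\widetilde\Pi(y,L)=e^{y/2-L/8}\int_0^\infty e^{-Lr^2/2}\sin(yr)\tanh(\pi r)\,dr .
\]
Then $2\widetilde\Pi_L=\widetilde\Pi_{yy}-\widetilde\Pi_y$, $\widetilde\Pi(0,L)=0$ and
$|\widetilde\Pi|\le e^{y/2}y/L$. Repeat the contour argument of Theorem \ref{T3} with
$\tanh(\pi z)$ in place of $\coth(\pi z/2)$. The integrand is again odd on the upper
edge, and the only pole is at $i/2$, with residue $e^{-3L/8}/\pi$. This gives
$\widetilde\Pi(L,L)=1$. By optional stopping,
$\PP(Z_v>T)=\widetilde\Pi(\log|x_0|,u^2T)$ when $u^2T>\log|x_0|$.

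The radial systems belong to the family, with $J=0$, $g=\chi$ and $a=1-\chi^2$. By
Theorem \ref{T1}, the gain $u$ is a domain aiming controller for all such $J,a,g$ if
and only if
\[
u^2T>\log|x_0|\qquad\text{and}\qquad\widetilde\Pi(\log|x_0|,u^2T)\le1-p .
\]
\end{example}

\section{Conclusion}

We have studied a Lyapunov inequality in which noise may replace dissipation. Under
(A$_1$) and (A$_2$), we found the optimal bound on the whole distribution of the
residence time, and necessary and sufficient conditions for the inequality to
guarantee recurrence or an aiming specification. For time-independent rates, (A$_1$)
alone suffices for the optimal bound on the mean. Optimality always refers to the
class of systems satisfying the inequality; a particular system may reach the target
much sooner.

Without (A$_2$), Example \ref{Efail} shows that (\ref{opt}) can fail, and we have not
determined the optimal tail in that case. Systems with jumps also remain open, since
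the proof of the upper bound uses the continuity of the paths.

\end{document}
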